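# Sharp Bounds on Node-Adaptive Gains in Distributed Average Tracking for Lipschitz-Type Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how large the gains of the node-adaptive average tracking filter of Zhao and Liu can become among $N$ agents. A static gain independent of the network keeps the filters in agreement, while the Lyapunov analysis bounds the learned gains by $O(\sqrt N)$. We consider connected unweighted undirected graphs, references with a fixed bound, a common adaptation rate $\chi$, and zero initial outputs and gains. First, the exponent $1/2$ is lowered for every stabilizable plant. Second, for integrator plants with a scalar feedback gain and $\chi$ bounded below, the largest gain is shown to be $O(\min\{N^{1/3},(\chi N)^{1/5}\})$ when the references have constant norms. For general Lipschitz-type references, the second term has an extra factor $(\ln N)^{2/5}$. Third, an explicit network with constant references attains the order $\min\{N^{1/3},(\chi N)^{1/5}\}$, so neither exponent can be improved.

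## 1 Introduction

Distributed average tracking asks a group of agents to follow the mean of time-varying signals, each of which is measured by one agent. Its applications include sensor fusion and formation control; see [2] for a survey. Signum feedback was used in [3] for signals with bounded derivatives, and state-dependent gains were used in [4] and [1] for signals with Lipschitz-type dynamics.

These designs need a sufficiently large switching gain. When the required value is unknown, it is commonly learned by integrating the local disagreement, on the edges [6] or at the nodes [5], [1]. A recent node-adaptive design for disturbed networks is [7]. Integral laws are known to overestimate the gain even in a single loop [8]. To our knowledge, the worst-case dependence of this overestimate on the network size has not been determined for the node-adaptive signum law.

The filter of Zhao and Liu [1] provides a clear benchmark for the question. One static gain $\alpha_*$ keeps their filters in agreement on every graph, so any growth with $N$ is caused by adaptation. From a zero initial state, their Lyapunov function bounds each learned gain by $\alpha_*(1+\sqrt N)$. This is the best earlier estimate that we know. It leaves open whether the gains can actually grow with $N$. The answer matters because the gains never decrease and they set the amplitude of the switching input.

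This paper makes three contributions, under Assumptions 1–3 below. First, we prove an exponent below $1/2$ for all the plants considered in [1]. Second, for integrator plants we prove the exponent $1/3$ uniformly in the adaptation rate, and the exponent $1/5$ for each fixed rate. The latter bound has a logarithmic factor unless the reference norms are constant. Third, we construct networks that attain both exponents.

The upper bounds apply the Lyapunov function of [1] to level sets of the gains, and then use ideas of Gehring [9] and De Giorgi [10]. The example reproduces the classical focusing of a spherical wave [13] on a layered graph of the kind known as an antitree [12].

*Notations*: The Euclidean norm is $\|\cdot\|$, the Kronecker product is $\otimes$, and $x_+=\max\{x,0\}$. The set $\mathrm{Sgn}(y)$ is $\{y/\|y\|\}$ for $y\ne0$ and the closed unit ball for $y=0$. Matrices indexed by agents act blockwise on stacked vectors. Differential relations hold almost everywhere. Positive constants $c,C$ may change between lines and never depend on $N$, the graph or $\chi$.

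## 2 Preliminaries

### 2.1 Graph theory

Let $\mathcal G$ have vertex set $\mathcal V=\{1,\dots,N\}$, $N\ge2$, and degrees $d_i$. Its Laplacian is given by $(Lp)_i=\sum_{j\sim i}(p_i-p_j)$.

**Assumption 1.** The graph $\mathcal G$ is simple, unweighted, undirected and connected.

For $S\subsetneq\mathcal V$, let $H_Sp$ be the vector that equals $p$ outside $S$ and satisfies $(LH_Sp)_i=0$ for $i\in S$. By the maximum principle, each $(H_Sp)_i$ is a convex combination of the $p_j$, $j\notin S$, with coefficients independent of $p$. In particular, $(H_{\{i\}}p)_i$ is the mean over the neighbors of $i$. Put $H_{\mathcal V}=0$. Given a positive definite matrix $P$, define
$$
\mathcal E(p)=\tfrac12p^T(L\otimes P)p,\qquad V_S=\mathcal E(p-H_Sp).
$$

**Lemma 1.** *$V_S$ is nondecreasing in $S$. If $P=kI$ and $\|p_i-p_j\|\le X$ for all $i,j$, then*
$$
V_S\le\frac{kX}2\sum_{i\in S}\|(Lp)_i\|,\qquad V_{S\cup\{i\}}-V_S\le\frac k2d_iX^2. \tag{1}
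$$

**Proof**: In this proof, replace $H_{\mathcal V}p$ by the constant vector equal to the mean of $p$. This does not change $V_{\mathcal V}$.

The vector $H_Sp$ is $\mathcal E$-orthogonal to all vectors supported in $S$. It therefore minimizes $\mathcal E$ among vectors equal to $p$ outside $S$, and $V_S=\mathcal E(p)-\mathcal E(H_Sp)$. Monotonicity follows.

The first inequality follows from $V_S=\frac k2\sum_{i\in S}(p-H_Sp)_i^T(Lp)_i$. For the second, let $i\notin S$ and reset the $i$th entry of $H_{S\cup\{i\}}p$ to $p_i$. This raises $\mathcal E$ by at most $\frac k2d_iX^2$ and gives a vector equal to $p$ outside $S$. ∎

We also use the Lovász extension [11] of the set function $V_S$.

**Lemma 2.** *Let $p(t)$ and $w_i(t)\ge0$ be locally Lipschitz, and put*
$$
S(s)=\{i:w_i>s\},\qquad W=\int_0^\infty V_{S(s)}\,ds.
$$
*List the agents by decreasing $w_i$, breaking ties by index. Let $\Delta_i\ge0$ be the increase of $V_S$ when $i$ is added to the set of its predecessors. Then $W=\sum_iw_i\Delta_i$ is locally Lipschitz, and*
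$$
\dot W=\int_0^\infty\dot V_{S(s)}\,ds+\sum_i\dot w_i\Delta_i,
$$
*where $\dot V_S$ is computed with $S$ held fixed.*

**Proof**: The integral is locally Lipschitz in $(p,w)$, and summation by parts gives $W=\sum_iw_i\Delta_i$. For each fixed ordering, differentiate this sum by the product rule. The result equals $\dot W$ at almost every time at which that ordering is in force, because Lipschitz functions that agree on a set have the same derivative almost everywhere on it. ∎

## 3 Main results

### 3.1 Gain bounds for general plants

The references $r_i\in\mathbb R^n$ satisfy $\dot r_i=Ar_i+Bf(r_i,t)$.

**Assumption 2.** The pair $(A,B)$ is stabilizable, $f(\cdot,t)$ is $\gamma$-Lipschitz with $f(0,t)=0$, and $\|r_i(t)\|\le b$ for all $i,t$, where $b>0$.

Let $P>0$ solve $PA+A^TP-PBB^TP+Q=0$ with $Q>0$, and let $K=-B^TP$. In terms of its outputs $p_i$, the adaptive filter of [1] is
$$
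\begin{aligned}
\dot p_i&=(A+BK)p_i+B(g_i-u_ih_i),\qquad h_i\in\mathrm{Sgn}(y_i),\\
\dot\alpha_i&=\chi\vartheta_i\|y_i\|,
\end{aligned}\tag{2}
$$
where $\beta>0$ and
$$
y_i=B^TP(Lp)_i,\quad \vartheta_i=\|r_i\|+\beta,\quad u_i=\alpha_i\vartheta_i,\quad g_i=f(r_i,t)-Kr_i.
$$
Thus $u_i$ is the switching amplitude of agent $i$. A solution is any locally absolutely continuous trajectory satisfying (2). This includes all Filippov solutions.

**Assumption 3.** The rate $\chi>0$ is common to all agents, and $p_i(0)=0$, $\alpha_i(0)=0$.

Hence no growth of the gains is due to an initial disagreement. Write
$$
\alpha_*=\gamma+\|B^TP\|,\qquad \bar g=\alpha_*b,\qquad \kappa=1+b/\beta.
$$
Then $\|g_i\|\le\alpha_*\|r_i\|\le\bar g$ and $\beta\le\vartheta_i\le\kappa\beta$. The quantities of interest are the final gains
$$
a_i=\lim_{t\to\infty}\alpha_i(t),\qquad a=\max_ia_i .
$$

**Lemma 3.** *Under Assumptions 1–3, every $S\subseteq\mathcal V$ satisfies*
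$$
\dot V_S\le\sum_{i\in S}\|y_i\|\big((H_Su)_i+2\bar g-u_i\big). \tag{3}
$$
*Moreover, with $\mathbf a=(a_1,\dots,a_N)^T$,*
$$
\sum_i(a_i-\alpha_*)^2\le N\alpha_*^2,\qquad \sum_ia_i^2\le4N\alpha_*^2, \tag{4}
$$
$$
\sum_{i\in S}a_i\big(a_i-2\kappa(H_S\mathbf a)_i-4\kappa\alpha_*\big)\le0. \tag{5}
$$

**Proof**: Put $\xi=p-H_Sp$ and $v_i=g_i-u_ih_i$. Then
$$
\dot\xi_i=(A+BK)\xi_i+B(v-H_Sv)_i.
$$
The first term contributes nonpositively to $\dot V_S$, by the Riccati equation. The vector $v-H_Sv$ vanishes outside $S$, and $L\xi=Lp$ on $S$. Therefore
$$
\dot V_S\le\sum_{i\in S}y_i^T(v-H_Sv)_i .
$$
Since $y_i^Th_i=\|y_i\|$ and $\|v_j\|\le\bar g+u_j$, this gives (3).

For $S=\mathcal V$, the same calculation gives $\chi\dot V_{\mathcal V}\le\sum_i\dot\alpha_i(\alpha_*-\alpha_i)$, which is the estimate of [1]. Integration and the triangle inequality give (4).

Finally, $(H_Su)_i+2\bar g\le\kappa\vartheta_i\big((H_S\mathbf a)_i+2\alpha_*\big)$. Substitute this in (3) and integrate, using $V_S(0)=0$ and $V_S\ge0$, to obtain (5). ∎

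Inequality (4) gives $a\le\alpha_*(1+\sqrt N)$. Proper subsets give a better exponent.

**Theorem 1.** *Under Assumptions 1–3, every solution of (2) satisfies*
$$
a\le4\alpha_*(\kappa N)^{\frac{2\kappa-1}{4\kappa-1}}.
$$

**Proof**: For $s\ge0$, apply (5) to $S=\{i:a_i>s\}$. Since $(H_S\mathbf a)_i\le s$,
$$
\sum_{a_i>s}a_i(a_i-2\kappa s-4\kappa\alpha_*)\le0.
$$
Let $\delta=1/(2\kappa-1)\le1$, so that $2\kappa\delta=1+\delta$. Multiply by $\delta s^{\delta-1}$ and integrate over $[0,a/2]$. With $w_i=\min\{a_i,a/2\}$, the result is
$$
\sum_ia_iw_i^\delta(a_i-w_i)\le4\kappa\alpha_*\sum_ia_i^{1+\delta}\le4\kappa\alpha_*N(2\alpha_*)^{1+\delta}.
$$
The last step uses (4) and Hölder's inequality. The left side is at least $a(a/2)^{1+\delta}$. Hence $a^{2+\delta}\le\kappa N(4\alpha_*)^{2+\delta}$. ∎

**Remark 1.** Our results do not use the claim in [1] that the common value of the filters converges to the average. That claim fails in general. Take $N=2$, $n=1$, $A=0$, $B=1$, $f=0$, $r_1=0$ and $r_2=b$. Filippov solutions have $h_2=-h_1$ and $u_2=\kappa^2u_1$, so $\kappa^2p_1+p_2-b$ decays exponentially. Average tracking would make it converge to $(\kappa^2-1)b/2\ne0$.

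### 3.2 Sharp gain bounds for integrator plants

**Assumption 4.** $A=0$, $B=I_n$ and $Q=k^2I_n$ with $k>0$, so that $P=kI_n$. Also, $\chi\ge\chi_0$ for a fixed $\chi_0>0$.

From now on, constants may depend on $k,\gamma,\beta,b,\chi_0$ only.

**Lemma 4.** *Under Assumptions 1–4, $\|p_i(t)-p_j(t)\|\le X:=2\bar g/k$ for all $i,j,t$.*

**Proof**: Let $D=\max_{i,j}\|p_i-p_j\|$. Consider a time at which $D>0$ and both $D$ and $p$ are differentiable. Choose a maximizing pair and put $e=(p_i-p_j)/D$. Every $p_l\ne p_i$ satisfies $e^T(p_i-p_l)>0$.

By connectedness, we may choose $i$ among the agents at this position so that it has a neighbor at another position. Then $e^Ty_i>0$, and so $e^Th_i>0$. In the same way we may arrange $e^Th_j<0$. Thus $\dot D=e^T(\dot p_i-\dot p_j)\le-kD+2\bar g$, and $D(0)=0$. ∎

**Theorem 2.** *Under Assumptions 1–4, every solution of (2) satisfies*
$$
a\le C\min\big\{N^{1/3},\,(\chi N\ln^2N)^{1/5}\big\}. \tag{6}
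$$
*If each $\|r_i(t)\|$ is constant in time, then*
$$
a\le C\min\big\{N^{1/3},\,(\chi N)^{1/5}\big\}. \tag{7}
$$

**Proof**: Put $\lambda=0$ if the norms are constant, and $\lambda=\gamma$ otherwise. In both cases $\dot\vartheta_i\le\lambda\vartheta_i$. We proceed in three steps.

**First, we prove the tail bound**
$$
\#\{i:a_i>s\}\le CN/s^3\qquad(s>0). \tag{8}
$$
Fix a horizon $T$ and a level $\bar w>0$, and define
$$
w_i(t)=\max_{t\le t'\le T}e^{-\lambda(t'-t)}\min\{u_i(t'),\bar w\}.
$$
These weights are Lipschitz and satisfy
$$
\min\{u_i,\bar w\}\le w_i\le\min\{a_i\vartheta_i,\bar w\},\qquad \dot w_i\le\lambda w_i.
$$
Moreover, $\dot w_i=\lambda w_i$ wherever $w_i>\min\{u_i,\bar w\}$.

Apply Lemma 2. For $s<\bar w$, every agent outside $S(s)$ has $u_j\le s$, so $(H_{S(s)}u)_i\le s$. For $s\ge\bar w$, the set $S(s)$ is empty. By (1), $\sum_i\dot w_i\Delta_i\le\lambda W\le\frac{\lambda X}2\sum_iw_i\|y_i\|$. Integrating (3) in $s$ therefore gives
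$$
\dot W\le\sum_i\|y_i\|\,w_i\Big(\frac{w_i}2-u_i+2\bar g+\frac{\lambda X}2\Big).
$$
Now use $\chi\|y_i\|=\dot\alpha_i/\vartheta_i$, $w_i\le a_i\vartheta_i$, $W(0)=0$ and (4). Integration in time yields
$$
0\le\sum_iI_i+CN,\qquad I_i=\int_0^T\dot\alpha_iw_i\Big(\frac{w_i}{2\vartheta_i}-\alpha_i\Big)dt. \tag{9}
$$

Consider one agent and omit its index. On a maximal interval where $w>\min\{u,\bar w\}$, we have $w>u$, and $w=u$ at the right endpoint. The function $\Phi=\frac12\alpha w(w/\vartheta-\alpha)$ is thus nonnegative at the left endpoint and zero at the right endpoint. On the interval,
$$
\dot\Phi-\dot\alpha w\Big(\frac w{2\vartheta}-\alpha\Big)
=\frac{\alpha w}2\Big[\Big(2\lambda-\frac{\dot\vartheta}\vartheta\Big)\frac w\vartheta-\lambda\alpha\Big]\ge0 .
$$
Each such interval therefore contributes nonpositively to $I_i$.

At all other times $w\le u$, and the integrand of $I_i$ is at most $-\frac12w\alpha\dot\alpha$. These times include all those with $\alpha\ge\bar w/\beta$, at which $w=\bar w$. Hence $I_i\le0$ for every $i$, and
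$$
I_i\le-\frac{3\bar w^3}{4\beta^2}\quad\text{if }\alpha_i(T)\ge\frac{2\bar w}\beta .
$$
Taking $\bar w=\beta s/2$ and $T$ large in (9) proves (8). The choice $s=a/2$ gives $a\le CN^{1/3}$.

**Second, we use the degrees of the agents with large gains.** We may assume $a\ge40\kappa^2\alpha_*$. Suppose that $u_i$ exceeds $\beta a/2$ at some time, so that $a_i>a/(2\kappa)$. By (5) with $S=\{i\}$, the mean final gain of the neighbors of $i$ is at least $a/(5\kappa^2)$. No gain exceeds $a$, so at least $d_i/(10\kappa^2)$ neighbors have $a_j>a/(10\kappa^2)$. By (8), both the number of such agents $i$ and their degrees are at most
$$
M:=CN/a^3. \tag{10}
$$

For $s\ge0$, let $d(s)$ be the largest degree of an agent whose amplitude ever exceeds $s$, or zero if there is none. Put
$$
\mu(s)=\sum_i\int_{\{t:\,u_i>s\}}\chi\|y_i\|\,dt .
$$
Apply Lemma 2 with the new weights $w_i=(u_i-s)_+$. Agents with $w_j\le s'$ have $u_j\le s+s'$. So, by (3), the integral term in $\dot W$ is at most
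$$
\sum_i\|y_i\|\big(2\bar gw_i-\tfrac12w_i^2\big)\le\sum_{u_i>s}\|y_i\|\big(4\bar g^2-\tfrac14w_i^2\big).
$$
Where $u_i\le s$, we have $\dot w_i=0$ almost everywhere. Elsewhere, $\dot w_i\le\chi\kappa^2\beta^2\|y_i\|+\lambda\kappa\beta a$. By (1),
$$
\Delta_i\le Cd_i,\qquad \sum_{u_i>s}\Delta_i=V_{\{i:\,u_i>s\}}\le C\sum_{u_i>s}\|y_i\|.
$$
Since $\chi d_i\ge\chi_0$, it follows that
$$
\dot W\le\sum_{u_i>s}\|y_i\|\Big[C\big(\chi d(s)+\lambda a\big)-\tfrac14(u_i-s)^2\Big].
$$
Integration over all time gives, for every $z>0$,
$$
z^2\mu(s+z)\le C\big(\chi d(s)+\lambda a\big)\mu(s). \tag{11}
$$
Above the level $\beta a/2$, the function $\mu$ therefore drops by at least half over each interval of length $C\sqrt{\chi M+a}$.

We have $\mu(\beta a/2)\le Na/\beta$. The last quarter of the growth of the largest gain gives $\mu(3\beta a/4)\ge a/(4\kappa\beta)$. Hence
$$
a\le C\sqrt{\chi M+a}\,\ln N. \tag{12}
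$$
By (10), either $a\le C\ln^2N$ or $a^5\le C\chi N\ln^2N$. This proves (6).

**Third, we remove the logarithm when the norms are constant.** Put
$$
U_i=a_i\vartheta_i,\qquad U=\max_iU_i\ge\beta a,\qquad \nu(z)=\#\{i:U_i>U-z\}.
$$
Now $\mu(s)=\sum_i(U_i-s)_+/\vartheta_i^2$. For $0<z\le U/2$, this gives
$$
\mu(U-z)\le\frac{z\nu(z)}{\beta^2},\qquad \mu(U-z/2)\ge\frac{z\nu(z/4)}{4\kappa^2\beta^2}.
$$
Thus (11), with $\lambda=0$, implies
$$
\nu(z/4)\le C_1\frac{\chi d(U-z)}{z^2}\,\nu(z). \tag{13}
$$

Let $\bar U_i$ be the mean of $U_j$ over the neighbors of $i$. If $U_i>\bar U_i+2\bar g$, integrate (3) for $S=\{i\}$ from the time at which $u_i=\bar U_i+2\bar g$. By (1),
$$
\frac{(U_i-\bar U_i-2\bar g)^2}{2\chi\vartheta_i^2}\le\frac k2d_iX^2.
$$
In all cases, therefore, $U_i-\bar U_i\le C_2\sqrt{\chi d_i}$.

Suppose that $16C_2^2\chi d(U-z)\le z^2$. For an agent with $U_i>U-z/4$, the mean of $U-U_j\ge0$ over its neighbors is then less than $z/2$. At least half of these neighbors have $U_j>U-z$. Consequently,
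$$
d(U-z/4)\le2\nu(z). \tag{14}
$$

Define
$$
z_l=4^{-l}\frac U2,\qquad D_l=\frac{\chi d(U-z_l)}{z_l^2},\qquad E_l=\frac{\chi\nu(z_l)}{z_l^2},
$$
and let $\eta=1/(16\max\{C_1,C_2^2\})$. Whenever $D_l\le\eta$, inequalities (13) and (14) give $E_{l+1}\le E_l$ and $D_{l+1}\le32E_l$.

If both $D_0$ and $E_0$ were at most $\eta/32$, induction would show that $E_l$ is bounded. This is impossible, because $\nu(z_l)\ge1$ and $z_l\to0$. Both $d(U/2)$ and $\nu(U/2)$ are at most $M$, so $\chi M\ge cU^2$. By (10), $a^5\le C\chi N$, which proves (7). ∎

**Remark 2.** The first step does not use $\chi\ge\chi_0$. When $\lambda=0$, it does not use Assumption 4 at all. So $a=O(N^{1/3})$, uniformly in $\chi>0$, for every stabilizable plant with references of constant norm.

**Remark 3.** In (12), $M$ may be replaced by the maximum degree. Under Assumption 4, polynomial growth at a fixed tuning therefore requires large degrees.

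### 3.3 Construction of worst-case networks

A converging spherical wave in three dimensions has amplitude proportional to the inverse of its radius. We build a graph on which the gains follow such a wave. Define $m_0=\rho_0=0$ and, for $j\ge1$,
$$
m_j=\lceil j^{4/5}\rceil,\qquad \frac1{\rho_j}=\frac35\sum_{l\ge j}\frac1{m_lm_{l+1}}.
$$
Put $\ell_j=\rho_{j+1}-\rho_j$. Then $m_jm_{j+1}=3\rho_j\rho_{j+1}/(5\ell_j)$, and comparison of the series with an integral gives
$$
\rho_j=j^{3/5}\big(1+O(j^{-4/5})\big),\qquad \ell_j=\tfrac35j^{-2/5}\big(1+O(j^{-4/5})\big). \tag{15}
$$

**Construction 1:** Given an integer $J\ge2$, the network is built as follows.

1. Set $R=\rho_J$ and $q=\lceil25kR^2/(9\chi\kappa^2\beta^2)\rceil$.
2. Take $2J-1$ layers with indices $1,\dots,J-1,J,J-1,\dots,1$. A layer of index $j$ has $qm_j$ agents. Join every two agents in consecutive layers.
3. Take $n=1$, $f=0$ and $r_i=\sigma_ib$. Here $\sigma_i=1$ before the middle layer, $\sigma_i=0$ on it, and $\sigma_i=-1$ after it.
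4. To reach exactly $N$ agents, attach any remaining agents as leaves to the middle layer, with $\sigma_i=0$.

The average of the references is zero, so every filter starts at the correct value. For $n>1$, place the references on the first axis. The other coordinates then stay in agreement, and the argument below applies to the first coordinate.

**Theorem 3.** *Fix $k,\gamma,\beta,b,\chi_0$. There are $c,N_0>0$ with the following property. For all $N\ge N_0$ and $\chi\ge\chi_0$, Construction 1 with a suitable $J$ gives a network of $N$ agents on which, under Assumptions 3 and 4, every solution of (2) satisfies*
$$
a\ge c\min\big\{N^{1/3},\,(\chi N)^{1/5}\big\}.
$$

**Proof**: The layers contain at most $CqR^3\le C(R^3+R^5/\chi)$ agents. Choose the largest $J$ for which they contain at most $N$ agents. By (15),
$$
R\ge c\min\{N^{1/3},(\chi N)^{1/5}\}.
$$
It therefore suffices to prove $a\ge cR$ for large $J$.

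Put $\omega^2=\frac9{25}q\chi k\kappa^2\beta^2$. Measure time in units of $1/\omega$, outputs in units of $kb/\omega$, and amplitudes in units of $kb$. With $\mathcal L=\frac{25}{9q}L$ and, in this proof, $y=\mathcal Lp$, system (2) becomes
$$
\dot p_i=-\varepsilon p_i+\sigma_i-u_ih_i,\qquad \theta_i\dot u_i=|y_i|. \tag{16}
$$
Here $\theta_i=1$ if $\sigma_i\ne0$, and $\theta_i=\kappa^2$ otherwise. The choice of $q$ gives $\varepsilon=k/\omega\le1/R$. The argument has three steps.

**First, we define a comparison wave.** Choose a smooth nonincreasing function $\zeta$ such that $\zeta-1$ is odd, $\zeta=0$ on $[1,\infty)$, and $\zeta''\ge0$ on $[0,\infty)$. Consider the telegraph equation
$$
F_{tt}+\varepsilon F_t=F_{xx},\qquad F(0,\cdot)=0,\quad F_t(0,\cdot)=\zeta .
$$
Its classical solution [13] is $F(t,\cdot)=\Gamma_t*\zeta$, where
$$
\Gamma_t(x)=\frac12e^{-\varepsilon t/2}\sum_{l\ge0}\frac{\big(\varepsilon^2(t^2-x^2)/16\big)^l}{(l!)^2}\quad(|x|<t),
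$$
and $\Gamma_t=0$ elsewhere. The kernel is even, is nonincreasing in $|x|$, and has mass $\bar p(t)=(1-e^{-\varepsilon t})/\varepsilon$. Hence $F(t,0)=\bar p(t)$, and for $x\ge0$,
$$
F_{xx}(t,x)=\int_0^1\zeta''(x')\big[\Gamma_t(x-x')-\Gamma_t(x+x')\big]dx'\ge0. \tag{17}
$$

The function $F_t+\varepsilon F$ is the convolution of $\zeta$ with a nonnegative measure of mass $\dot{\bar p}+\varepsilon\bar p=1$. This measure has atoms of mass $\frac12e^{-\varepsilon t/2}$ at $\pm t$. For $0\le t\le T:=R-1$, it follows that
$$
0\le F_t+\varepsilon F\le2,\qquad F_t+\varepsilon F\ge e^{-1/2}\quad\text{if }x\le t-1. \tag{18}
$$
Also, $F(t,R)=0$ for $t\le T$.

For an agent in a layer of index $j<J$, set
$$
\hat p_i=\sigma_i\Big[\bar p(t)-\frac R{\rho_j}F(t,R-\rho_j)\Big],\qquad
\hat u_i=\frac R{\rho_j}(F_t+\varepsilon F)(t,R-\rho_j).
$$
The bracket vanishes at $j=J$. Set $\hat p_i=\hat u_i=0$ when $\sigma_i=0$. Then $\hat p(0)=0$ and
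$$
\dot{\hat p}_i=-\varepsilon\hat p_i+\sigma_i-\sigma_i\hat u_i.
$$
For $\sigma_i\neq0$, the telegraph equation and (17) give $\dot{\hat u}_i=(R/\rho_j)F_{xx}\ge0$.

**Second, we estimate the residual.** Put
$$
\hat y=\mathcal L\hat p,\qquad e_i=\dot{\hat u}_i-\sigma_i\hat y_i,\qquad \bar e_i=\int_0^T|e_i|\,dt .
$$
If $\sigma_i=0$, then $\hat y_i=e_i=0$ by antisymmetry. For the other agents, let $\phi(\rho)=RF(t,R-\rho)$ and $\phi_j=\phi(\rho_j)$. Substituting $m_jm_{j+1}=3\rho_j\rho_{j+1}/(5\ell_j)$ gives the exact identity
$$
\sigma_i\hat y_i=\frac{5\rho_j}{3m_j}\Big[\frac{\phi_{j+1}-\phi_j}{\ell_j}-\frac{\phi_j-\phi_{j-1}}{\ell_{j-1}}\Big].
$$
It also holds for $j=1$, because $\phi_0=0$.

By Taylor's formula, the bracket equals
$$
\frac{\ell_j+\ell_{j-1}}2\Big[\phi''(\rho_j)+\frac{\ell_j-\ell_{j-1}}3\phi'''(\rho_j)+O\big((\ell_j^2+\ell_{j-1}^2)\max|\phi''''|\big)\Big],
$$
where the maximum is over $[\rho_{j-1},\rho_{j+1}]$. By (15),
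$$
\frac{5\rho_j^2(\ell_j+\ell_{j-1})}{6m_j}=1+O(j^{-4/5}).
$$
Since $\dot{\hat u}_i=\phi''(\rho_j)/\rho_j$, we obtain
$$
|e_i|\le CRj^{-7/5}\max_{2\le l\le4}\ \max_{\rho_{j-1}\le\rho\le\rho_{j+1}}\big|\partial_x^lF(t,R-\rho)\big|. \tag{19}
$$

For $l\ge2$, the function $\zeta^{(l)}$ has mean zero and support in $[-1,1]$. The double maximum in (19) is thus at most $C$ times the oscillation of $\Gamma_t$ on a fixed interval of bounded length. That interval contains a jump point $\pm t$ only for a set of times of bounded measure, and then the oscillation is at most $C$. At other times the oscillation is at most $C\varepsilon^2t\le C/R$. Therefore
$$
\bar e_i\le CRj^{-7/5}.
$$

A layer of index $j$ has at most $2qj^{4/5}$ agents, and (18) gives $\hat u_i\le CRj^{-3/5}$. Hence
$$
\sum_i\bar e_i^{\,2}\le CqR^2\sum_jj^{-2}\le CqR^2,\qquad
\sum_i\hat u_i(T)\bar e_i\le CqR^2\sum_jj^{-6/5}\le CqR^2. \tag{20}
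$$
Also, $\hat u_i(0)$ vanishes unless $R-1<\rho_j<R$. Since $m_j\le C\rho_j^2\ell_j$,
$$
\sum_i\hat u_i(0)^2\le CqR^2\sum_{R-1<\rho_j<R}\ell_j\le CqR^2. \tag{21}
$$

**Third, we compare the wave with an arbitrary solution of (16).** Let
$$
Z=\tfrac12(p-\hat p)^T\mathcal L(p-\hat p)+\tfrac12\sum_i\theta_i(u_i-\hat u_i)^2 .
$$
The terms containing $\varepsilon$ contribute nonpositively to $\dot Z$. Expanding the others and using $y_ih_i=|y_i|$ gives
$$
\dot Z\le\sum_i\Big[\hat u_i(\sigma_iy_i-|y_i|)+u_i(h_i-\sigma_i)\hat y_i-(u_i-\hat u_i)e_i\Big].
$$
The summands with $\sigma_i=0$ vanish. In the others, the first term is nonpositive. Moreover $\sigma_i\hat y_i=\dot{\hat u}_i-e_i\ge-|e_i|$, so $(h_i-\sigma_i)\hat y_i\le2|e_i|$. Thus
$$
\dot Z\le\sum_i(3u_i+\hat u_i)|e_i| .
$$
Both $u_i$ and $\hat u_i$ are nondecreasing. With $Y=\|u(T)-\hat u(T)\|$, integration gives
$$
\tfrac12Y^2\le Z(0)+3Y\|\bar e\|+4\sum_i\hat u_i(T)\bar e_i .
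$$
By (20) and (21), $Y^2\le C_3qR^2$ for an absolute constant $C_3$.

By (18), $\hat u_i(T)\ge e^{-1/2}R/\rho_j$ whenever $2\le\rho_j<R$. The series $\sum_jm_j/\rho_j^2$ diverges, since its terms have order $j^{-2/5}$. So there is an absolute $j_0$ such that, for $J>j_0$, the set $S$ formed by the first $j_0$ layers satisfies
$$
\sum_{i\in S}\hat u_i(T)^2\ge4C_3qR^2 .
$$
The triangle inequality gives $\sum_{i\in S}u_i(T)^2\ge C_3qR^2$. Since $S$ has at most $qj_0m_{j_0}$ agents, one of them has $u_i(T)\ge cR$. In the original units, its gain is at least $ckbR/(b+\beta)$. ∎

**Remark 4.** In this example the static gain $\alpha_*$ keeps the filters in exact agreement for all time. The large learned amplitude is actually applied, because $\alpha_i$ grows only while $y_i\ne0$, and then the switching term has norm $u_i$.

## 4 Conclusions

We have bounded the gains of the node-adaptive filter of [1] for uniformly bounded references, a common adaptation rate and a zero initial state. The Lyapunov exponent $1/2$ can be lowered for every stabilizable plant. For integrator plants with a scalar feedback gain and references of constant norm, the worst-case gain has exact order $\min\{N^{1/3},(\chi N)^{1/5}\}$ for $\chi\ge\chi_0$. Thus no fixed tuning of the adaptive law inherits the network-independent gain of the static design. Two questions remain open: whether the logarithm in (6) is needed for references of varying norm, and what the sharp exponents are for general plants.
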